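\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\jr}{\ensuremath{\mathit{JR}}}
\newcommand{\av}{\ensuremath{\mathit{AV}}}
\newcommand{\eps}{\varepsilon}

\title{Representing Minorities with Strategyproof\\ Committee Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized rules that elect $k$ candidates from approval ballots. Such a rule is strategyproof if no voter can raise her expected number of approved winners by misreporting. Justified representation (\jr) promises a representative to every $1/k$ fraction of the voters who agree on a candidate. We ask how much of this promise a strategyproof rule can keep.

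For an absolute constant $\kappa>0$ and all sufficiently large $k$, we construct an exactly strategyproof rule under which each group holding a $k^{-\kappa}$ fraction of the votes, and casting non-empty ballots, is represented with probability at least $1-k^{-2\kappa}$. Thus, in large committees, strategyproofness is compatible with almost certain representation of any fixed minority. In the other direction, suppose that $k$ is large and divides the number of voters, and that there are at least $k^2$ candidates. Then every strategyproof rule seats some party with a $1/k$ share with probability at most $k^{-0.001}$, and cannot promise probability $1/2$ to shares below order $k^{-0.999}$. This bound needs no efficiency or symmetry assumption.

The best threshold of representation therefore lies between two powers of $k$ with exponents strictly between $-1$ and $0$. We do not determine the exponent. Our rule may elect candidates whom nobody approves, and on general profiles its guarantee holds for each group separately.
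\end{abstract}

\section{Introduction}

In approval-based committee voting, each of $n$ voters names the candidates she finds acceptable, and a rule selects $k$ winners. Two demands on such a rule are hard to reconcile. Minorities should obtain seats, and voters should have no reason to lie.

\citet{ABC} made the first demand precise. Their axiom of \emph{justified representation} (\jr) forbids leaving $n/k$ voters without any approved winner if these voters agree on a candidate. Taken alone, representation is now well understood: even core stability, the strongest notion in their paper, can always be achieved \citep{BGP}. They closed by asking whether \jr{} is compatible with strategyproofness. \citet{Pet} answered in the negative for deterministic rules that satisfy a weak efficiency condition. The obstacle is free riding. A voter can drop a candidate who will win anyway, look unrepresented, and claim another seat.

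This impossibility is proved at the exact quota $n/k$, and it does not say how severe the conflict is. It leaves room for a strategyproof lottery that serves every group of $2n/k$ voters. It also leaves room for the opposite extreme, where a party with a tenth of the votes cannot be given a good chance of one seat, however large the committee is. The familiar strategyproof rules are at this second extreme. Approval Voting may give the party nothing, and Random Dictatorship may seat it only one time in ten.

We show that the truth lies strictly between the two extremes.

Our main result is a construction (Theorem~\ref{thm:rule}). For all sufficiently large $k$ we give a strategyproof randomized rule under which every group with a $k^{-\kappa}$ share of the votes and non-empty ballots is represented with probability at least $1-k^{-2\kappa}$. Here $\kappa>0$ is an absolute constant. Strategyproofness is exact, and there is no restriction on the ballots or on the numbers of voters and candidates. The main device is that, when the rule scores a candidate, it measures the popularity of the other candidates using only the ballots of voters who do \emph{not} approve her. On party-list profiles, and on profiles with short ballots, all groups of this size that agree on a candidate are represented simultaneously with high probability (Corollary~\ref{cor:all}).

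We then show that a polynomial loss cannot be avoided (Theorem~\ref{thm:limit}). For large $k$ dividing $n$, and at least $k^2$ candidates, no strategyproof rule can promise a party with share $g\in\{1/k,2/k,\dots,1\}$ a probability above $g\,k^{0.999}$. In particular, a party to which \jr{} promises a seat may be left out with probability tending to one.

These results are asymptotic. Our proof gives $\kappa=10^{-8}$, so the two exponents are far apart, and the rule is not a proposal for committees of ordinary size.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ be the set of voters and let $C$ be a set of $m\ge k$ candidates. Voter $i$ submits a ballot $A_i\subseteq C$, and the list of ballots is the \emph{profile}. In a \emph{party-list profile} any two ballots are equal or disjoint. A \emph{committee} is a set $W\subseteq C$ with $|W|=k$. It \emph{represents} a group $N^*\subseteq N$ if $W\cap A_i\ne\emptyset$ for some $i\in N^*$. It \emph{provides \jr{}} if it represents every group of at least $n/k$ voters who approve a common candidate.

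\subsection{Randomized Rules and Strategyproofness}

A \emph{rule} maps each profile to a lottery over committees. We write $x_c$ for the probability that $c$ is elected. For a vector $v$ indexed by candidates and a set $Y\subseteq C$, let $v(Y)=\sum_{c\in Y}v_c$. Thus $x(A_i)$ is the expected number of winners approved by voter $i$.

\begin{definition}
A rule is \emph{strategyproof} if, for every profile and every voter $i$, replacing $A_i$ by another ballot does not increase $x(A_i)$.
\end{definition}

\begin{example}\label{ex:two}
In a \emph{two-party profile with share $g$}, a fraction $g$ of the voters submit $\{c\}$ and the others submit $C\setminus\{c\}$. Let $m>k$ and $1/k\le g<1/2$. Then \jr{} requires $c$ to be elected. Approval Voting (\av), which takes the $k$ most approved candidates, does not elect $c$. Random Dictatorship picks a random voter, elects as many of her candidates as possible, and fills any remaining seats in a fixed order. It elects $c$ with probability $g$. Both rules are strategyproof, and neither improves as $k$ grows.
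\end{example}

\subsection{Two Tools}

\begin{lemma}\label{lem:group}
Under a strategyproof rule, if any set of voters replace their ballots by the same ballot $A$, then $x(A)$ does not decrease.
\end{lemma}
\begin{proof}
Change the ballots one at a time. If some step decreased $x(A)$, a voter with true ballot $A$ would gain by reversing it.
\end{proof}

To turn probabilities into lotteries we use dependent rounding.

\begin{lemma}[\citealp{Sri}]\label{lem:round}
Let $x\in[0,1]^C$ with $x(C)=k$. There is a lottery over committees $W$ such that $\Pr[c\in W]=x_c$ for all $c\in C$, and $\Pr[W\cap Y=\emptyset]\le\prod_{c\in Y}(1-x_c)$ for all $Y\subseteq C$.
\end{lemma}

\section{A Strategyproof Rule with a Vanishing Threshold}\label{sec:rule}

\begin{theorem}\label{thm:rule}
Let $\kappa=10^{-8}$. For every sufficiently large $k$ there is a strategyproof rule, defined for all $n$ and all $m\ge k$, with the following properties. For every profile and every group $N^*$ of voters with non-empty ballots:
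\begin{enumerate}
\item[(i)] if $|N^*|\ge k^{-\kappa}n$, then $N^*$ is represented with probability at least $1-k^{-2\kappa}$;
\item[(ii)] if $|N^*|\ge n/k$, then $N^*$ is represented with probability at least $k^{\kappa-1}$.
\end{enumerate}
\end{theorem}

We first describe the design informally. Each voter adds weight to every candidate she approves. The weight must decrease with the length of her ballot, or the rule would run out of seats. She is then tempted to drop popular candidates, so we let popular candidates count less towards the length. This creates a new temptation: by falsely approving a candidate, she makes the ballots of her allies look shorter. We remove it by ignoring the supporters of $d$ when we compute the lengths that are used to score $d$. The remaining gains from lying are small, and they all require dropping an approved candidate. To outweigh them we run the construction at many scales, so that every candidate benefits from an extra approval at some scale.

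\subsection{Definition of the Rule}

Let $\gamma=10^{-6}$ and $R=\lfloor\frac{\gamma}{20}\log_2k\rfloor$, and assume that $R\ge4$. Set
\[
\Lambda=4^R,\qquad \alpha=2^{-R-1},\qquad \eps=\frac{\alpha}{8\Lambda},\qquad
K_0=4\Lambda^2\eps^{-1/\gamma},\qquad K=2^{5R/\gamma}.
\]
Since $6\Lambda K_0/\alpha\le 2^{7R+6+(3R+4)/\gamma}\le K$, we have
\begin{equation}\label{eq:par}
\alpha K\ge 6\Lambda K_0\qquad\text{and}\qquad K^4\le k .
\end{equation}
For $s\ge1$, define
\[
h(s)=\max\{s^{-\gamma},\eps\},\qquad w(s)=h(s)-\eps .
\]
The function $h$ is convex and non-increasing, and $0\le w<1$. Moreover,
\begin{equation}\label{eq:h}
h(s)\le\rho^{\gamma}h(\rho s)\qquad\text{for all }\rho\ge1 .
\end{equation}

Let $\nu$ assign non-negative masses to ballots, with total mass at most one, and let $1\le\lambda\le\Lambda$. The \emph{popularity vector} $p\in[1,\infty)^C$ of $\nu$ at scale $\lambda$, and the \emph{length} $s_B$ of each set $B\subseteq C$, are defined by
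\begin{equation}\label{eq:pop}
p_c=1+\lambda\sum_{B\ni c}\nu_B\,w(s_B),\qquad s_B=1+\sum_{e\in B}p_e^{-2}.
\end{equation}
Let $\Phi_c(p)$ denote the right-hand side of the first equation as a function of $p$.

\begin{lemma}\label{lem:fix}
If $p\le\rho p'$ with $\rho\ge1$, then $\Phi(p)\le\rho^{2\gamma}\Phi(p')$. The system \eqref{eq:pop} has a unique solution. It is Lipschitz in $\nu$, non-decreasing in $\nu$ and in $\lambda$, and satisfies
\begin{equation}\label{eq:row}
\lambda\sum_{B\ni c}\nu_B\,h(s_B)\le p_c\le 1+\lambda .
\end{equation}
\end{lemma}
\begin{proof}
We can write
\[
\Phi_c(p)=\Bigl(1-\lambda\eps\sum_{B\ni c}\nu_B\Bigr)+\lambda\sum_{B\ni c}\nu_B\,h(s_B),
\]
and the bracket is non-negative. If $p\le\rho p'$, then the lengths under $p'$ satisfy $s'_B\le\rho^2s_B$. By \eqref{eq:h}, $h(s_B)\le\rho^{2\gamma}h(s'_B)$, which gives the first claim.

Hence $\Phi$ preserves order, and it contracts the metric $\max_c|\ln p_c-\ln p'_c|$ by the factor $2\gamma$. So it has a unique fixed point, which is the limit of its iterates. As $\Phi$ is Lipschitz in $\nu$ and non-decreasing in $\nu$ and $\lambda$, so is the fixed point. Inequality \eqref{eq:row} follows from the display and from $w<1$.
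\end{proof}

Given a profile, let $\mu_B$ be the fraction of voters who submit $B$. At a scale $\lambda$, we write $p$ and $s_B$ for the popularity vector and lengths of $\mu$. For a candidate $d$, we write $p^d$ and $s^d_B$ for those obtained after setting $\mu_B$ to zero for all $B\ni d$. The \emph{score} of $d$ is
\[
z_d=\lambda\sum_{B\ni d}\mu_B\,w(s^d_B).
\]
We call $d$ \emph{open} at this scale if $z_d<1$.

We use the scales $\lambda=4^j$ for $j=0,\dots,R$, and add a superscript $(j)$ when the scale matters. Let
\begin{equation}\label{eq:y}
y_d=\alpha\sum_{B\ni d}\mu_B\frac{K}{K+|B|}+\sum_{j=0}^R\alpha2^j\min\{1,z^{(j)}_d\}.
\end{equation}
Since $\alpha+\sum_j\alpha2^j=1$, we have $y_d\in[0,1]$.

Call a ballot \emph{long} if it has at least $K_0$ members. By \eqref{eq:row}, all lengths of a long ballot are at least $K_0/(2\Lambda)^2=\eps^{-1/\gamma}$, so $w$ vanishes at them. Therefore $y(C)\le\alpha K+\Lambda K_0\le K<k$. We fill the remaining seats by setting
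\begin{equation}\label{eq:x}
x_d=1-(1-y_d)\,\frac{m-k}{m-y(C)} .
\end{equation}
Then $y_d\le x_d\le1$ and $x(C)=k$. Our rule returns the lottery that Lemma~\ref{lem:round} provides for $x$.

The next lemma says that ignoring the supporters of an open candidate changes little, and that neighbouring scales are similar.

\begin{lemma}\label{lem:cmp}
At every scale, for all candidates $d$ and sets $B\subseteq C$:
\begin{enumerate}
\item[(i)] $p^d\le p$, \ $s^d_B\ge s_B$, \ and $z_d\le p_d$;
\item[(ii)] if $d$ is open, then $p\le3p^d$, \ $s^d_B\le9s_B$, \ and $p_d\le3$;
\item[(iii)] $z^{(j+1)}_d\ge4z^{(j)}_d$ and $h(s^{(j+1)}_B)\le\frac98h(s^{(j)}_B)$ for $j<R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) and the first claim of (iii) follow from the monotonicity in Lemma~\ref{lem:fix}.

For (ii), let $\Phi$ be the map belonging to $\mu$, and let $\rho=\max_c p_c/p^d_c$. Splitting the ballots according to whether they contain $d$ gives $\Phi_c(p^d)\le p^d_c+z_d\le2p^d_c$. Hence $p=\Phi(p)\le\rho^{2\gamma}\Phi(p^d)\le2\rho^{2\gamma}p^d$. It follows that $\rho^{1-2\gamma}\le2$, so $\rho\le3$. The other two claims follow, as $p^d_d=1$.

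For the second claim of (iii), let $p$ and $p'$ belong to scales $j$ and $j+1$, let $\Phi$ belong to scale $j$, and let $\rho=\max_c p'_c/p_c$. Then $p'\le4\Phi(p')\le4\rho^{2\gamma}p$, so $\rho\le5$. Lengths thus shrink by a factor of at most $25$. Now apply \eqref{eq:h} and $25^\gamma\le9/8$.
\end{proof}

\subsection{Representation}

\begin{lemma}\label{lem:rep}
Let $N^*$ consist of $gn$ voters with non-empty ballots, and let $0\le j\le R$. The probability that $N^*$ is not represented is at most $\max\{2^{j-R-1},\exp(-g4^{j-1})\}$.
\end{lemma}
\begin{proof}
Work at the scale $\lambda=4^j$, and let $Y$ be the union of the ballots in $N^*$. By Lemma~\ref{lem:cmp}(iii), the second sum in \eqref{eq:y} is at least
\begin{equation}\label{eq:tail}
(1-2^{j-R-1})\min\{1,z_d\}.
\end{equation}
If some $d\in Y$ is not open, then $x_d\ge1-2^{j-R-1}$, and we are done.

Otherwise \eqref{eq:tail} is at least $z_d/2$ for all $d\in Y$. Consider a voter in $N^*$ who approves $b\ge1$ candidates. All lengths of her ballot are at most $1+b$, so she contributes at least
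\[
\frac1n\Bigl(\frac{\alpha bK}{K+b}+\frac{\lambda}{2}\,b\,w(1+b)\Bigr)
\]
to the resulting lower bound on $y(Y)$. If $b\le K$, the bracket is at least $\frac\lambda2\,b\,h(1+b)\ge\lambda/4$, because $\alpha\ge\lambda\eps$. If $b>K$, it is at least $\alpha K/2\ge\lambda/4$. Hence $x(Y)\ge g\lambda/4$, and Lemma~\ref{lem:round} bounds the probability by $\exp(-x(Y))$.
\end{proof}

\begin{proof}[Proof of parts (i) and (ii) of Theorem~\ref{thm:rule}]
Let $\delta=2^{-R/4}\le1/2$. For large $k$ we have $\delta\le2k^{-\gamma/80}\le k^{-\kappa}$.

For (i), apply Lemma~\ref{lem:rep} with $j=\lceil R/2\rceil$. Any group with share $g\ge\delta$ is unrepresented with probability at most $\max\{\delta^2,\exp(-\delta^{-3}/4)\}=\delta^2$.

For (ii), take $j=R$. The group is represented with probability at least $\min\{1/2,\,1-e^{-\Lambda/(4k)}\}\ge\Lambda/(8k)$. Since $\Lambda=\delta^{-8}\ge k^{8\kappa}$, this is at least $k^{\kappa-1}$ for large $k$.
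\end{proof}

Theorem~\ref{thm:rule} treats one group at a time. On two natural classes of profiles, the elected committee serves all large cohesive groups at once. Voters remain free to submit any ballot.

\begin{corollary}\label{cor:all}
Let $k$ be sufficiently large. Suppose that the profile is a party-list profile, or that every ballot has at most $k^{1/50}$ members. With probability at least $1-k^{-\kappa}$, the committee represents every group of at least $k^{-\kappa}n$ voters who approve a common candidate.
\end{corollary}
\begin{proof}
A party-list profile has at most $1/\delta$ parties with share at least $\delta$. Each is unrepresented with probability at most $\delta^2$, so a union bound applies.

Now suppose that ballots are short. As long as possible, pick a candidate approved by at least $\delta n$ voters who approve no previously picked candidate. At most $1/\delta$ candidates are picked, and any committee containing them has the required property.

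Let $c$ be a picked candidate and $j=\lceil R/2\rceil$. For large $k$, all lengths of submitted ballots are at most $1+k^{1/50}\le2^{R/(2\gamma)}$. At these lengths $w\ge\delta^2-\eps\ge\delta^3$. Thus $z^{(j)}_c\ge4^j\delta^4\ge1$, and \eqref{eq:tail} gives $x_c\ge1-\delta^2$. We finish with a union bound.
\end{proof}

\subsection{Strategyproofness}

Fix a voter with true ballot $A\neq\emptyset$, a misreport $B\ne A$, and the ballots of the other voters. Formulas \eqref{eq:pop}--\eqref{eq:x} make sense for every distribution $\mu$. Starting from the profile with the misreport, we move mass from $B$ to $A$ at unit rate for time $1/n$. We must show that $x(A)$ does not decrease.

All quantities are Lipschitz along this path. A Lipschitz function has derivative zero almost everywhere on each of its level sets. So at almost every time we may differentiate by the chain rule, taking the derivatives of $h$ and of $\min\{1,\cdot\}$ to be zero at their kinks. Fix such a time. Let $\partial_F$ denote the derivative obtained in this way when $\mu_F$ grows at unit rate. The derivative along the path is $\partial_A-\partial_B$, and we denote it by a dot.

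We first work at a single scale $\lambda$. Write $\psi_c=p_c^{-2}$. By Lemma~\ref{lem:cmp}(ii), every open candidate $d$ has $\psi_d\ge1/9$. If $d\in F$, then $p^d$ does not depend on $\mu_F$, and therefore
\begin{equation}\label{eq:direct}
\partial_Fz_d=\lambda\,w(s^d_F)\qquad(d\in F).
\end{equation}
A ballot affects the candidates outside it only indirectly, and this effect is small.

\begin{lemma}\label{lem:ind}
Let $D$ be a set of open candidates that is disjoint from $F$. Then $\partial_Fz_d\ge0$ for all $d\in D$, and
\[
\sum_{d\in D}\partial_Fz_d\le3000\,\gamma\lambda\,w(s_F)\min\{\psi(D),s_F\}.
\]
\end{lemma}
\begin{proof}
Define a linear operator $M$ with non-negative coefficients by
\[
(Mq)_c=\sum_{G\ni c}\frac{\lambda\mu_G\,h(s_G)}{p_c}\cdot\frac{\sum_{e\in G}\psi_eq_e}{s_G}.
\]
We use the norms $\|q\|_\infty=\max_c|q_c|$ and $\|q\|_*=\sum_c|q_c|/p_c$. By \eqref{eq:row}, $M$ does not increase the first norm. Nor does it increase the second, since
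\[
\|Mq\|_*\le\sum_G\lambda\mu_Gh(s_G)\,\frac{\psi(G)}{s_G}\sum_{e\in G}\psi_e|q_e|
\le\sum_e p_e\psi_e|q_e|=\|q\|_* .
\]

Fix $d\in D$ and let $q_c=\partial_F\ln p^d_c$. For each ballot $G$, put
\[
u_G=\partial_Fw(s^d_G)=2\,|h'(s^d_G)|\sum_{e\in G}(p^d_e)^{-2}q_e .
\]
Differentiating the definitions of $p^d$ and $z_d$ gives
\[
p^d_c\,q_c=\lambda w(s^d_F)\mathbf 1[c\in F]+\lambda\!\!\sum_{G\ni c,\;G\not\ni d}\!\!\mu_Gu_G,
\qquad
\partial_Fz_d=\lambda\sum_{G\ni d}\mu_Gu_G .
\]
We have $|h'(s)|\le\gamma h(s)/s$. After division by $p^d_c$, the first system therefore has non-negative coefficients with row sums at most $2\gamma$, by \eqref{eq:row}. So it has a unique solution, and $q\ge0$. In particular $\partial_Fz_d\ge0$.

The function $h(s)/s$ is decreasing, so Lemma~\ref{lem:cmp} yields
\[
u_G\le18\gamma\,\frac{h(s_G)}{s_G}\sum_{e\in G}\psi_eq_e .
\]
Using $p\le3p^d$ and $p_d\le3$, we obtain
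\[
q\le b+54\gamma Mq,\qquad \partial_Fz_d\le54\gamma(Mq)_d,
\qquad\text{where } b_c=\frac{3\lambda w(s_F)}{p_c}\mathbf 1[c\in F].
\]
Thus $q\le\bar q:=\sum_{i\ge0}(54\gamma M)^ib$, and $\bar q$ does not depend on $d$. Since $54\gamma\le1/2$,
\[
\|\bar q\|_\infty\le6\lambda w(s_F),\qquad \|\bar q\|_*\le6\lambda w(s_F)\,s_F .
\]
Finally, $|D|\le9\psi(D)$ and $p_d\le3$ on $D$. Hence
\[
\sum_{d\in D}\partial_Fz_d\le54\gamma\min\{9\psi(D)\|\bar q\|_\infty,\;3\|\bar q\|_*\},
\]
which gives the claim because $54\cdot54<3000$.
\end{proof}

We can now compare the two reports at one scale. The bound depends on $B$ only through the set of dropped candidates.

\begin{lemma}\label{lem:scale}
Let $O$ be the set of open candidates. Then
\[
\sum_{d\in A\cap O}\dot z_d\;\ge\;|(A\setminus B)\cap O|\cdot\lambda\Bigl(\frac{h(s_A)}2-\eps\Bigr)
\;-\;6100\,\gamma\lambda\,h(s_A)\,\psi(A\setminus B).
\]
\end{lemma}
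\begin{proof}
Let $\Delta=\psi(A\setminus B)$ and $\sigma=s_{A\cap B}$, so that $s_A=\sigma+\Delta$.

Consider first $d\in A\cap B\cap O$. By \eqref{eq:direct}, $-\dot z_d=\lambda(h(s^d_B)-h(s^d_A))$. By Lemma~\ref{lem:cmp}, $s^d_B\ge s^d_{A\cap B}\ge\sigma$ and $s^d_A\le s^d_{A\cap B}+9\Delta$. Since $h$ is convex and non-increasing,
\[
h(s^d_B)-h(s^d_A)\le h(\sigma)-h(\sigma+9\Delta)\le9\bigl(h(\sigma)-h(s_A)\bigr)\le9\gamma\,h(s_A)\frac\Delta\sigma .
\]
The last step uses \eqref{eq:h} and $(1+t)^\gamma\le1+\gamma t$. There are at most $9\sigma$ such candidates $d$, so together they contribute at least $-81\gamma\lambda h(s_A)\Delta$.

Now consider $d\in(A\setminus B)\cap O$. By \eqref{eq:direct}, \eqref{eq:h} and $s^d_A\le9s_A$, we have $\partial_Az_d\ge\lambda(h(s_A)/2-\eps)$. By Lemma~\ref{lem:ind}, the terms $\partial_Bz_d$ add up to at most $3000\gamma\lambda h(s_B)\min\{\Delta,s_B\}$. As $s_A\le s_B+\Delta$, inequality \eqref{eq:h} gives
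\[
h(s_B)\min\{\Delta,s_B\}\le h(s_A)\Bigl(1+\frac{\Delta}{s_B}\Bigr)\min\{\Delta,s_B\}\le2h(s_A)\Delta .
\]
Adding the three estimates proves the lemma.
\end{proof}

Next we add up the scales. The first term of \eqref{eq:y} contributes $\alpha\Theta$ to $\dot y(A)$, where
\[
\Theta=\frac{K|A|}{K+|A|}-\frac{K|A\cap B|}{K+|B|}
\;\ge\;\frac{K^2\,|A\setminus B|}{(K+|A|)(K+|A\cap B|)}\;\ge\;0 .
\]

\begin{lemma}\label{lem:margin}
If $|A|\le K$, then $\dot y(A)\ge\alpha/(8K)$.
\end{lemma}
\begin{proof}
Let $H_j=\alpha2^j4^jh(s^{(j)}_A)$. By Lemma~\ref{lem:cmp}(iii), $H_{j+1}\le9H_j$.

Every candidate $c$ is open for $j=0$, because $w<1$. By Lemma~\ref{lem:cmp}(iii), there is thus an index $J(c)\ge0$ such that $c$ is open exactly for $j\le J(c)$. We multiply the bound of Lemma~\ref{lem:scale} by $\alpha2^j$ and sum over $j$. Since $\sum_j\alpha2^j4^j\eps\le\Lambda\eps=\alpha/8$, we get
\begin{equation}\label{eq:sum}
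\dot y(A)\ge\alpha\Theta-\frac\alpha8|A\setminus B|
+\sum_{c\in A\setminus B}\Bigl(\frac12\sum_{j\le J(c)}H_j-6100\gamma\sum_{j=0}^RH_j\psi^{(j)}_c\Bigr).
\end{equation}

Fix $c$ and write $J=J(c)$. For $j=J+i$ with $i\ge1$, Lemma~\ref{lem:cmp} gives $p^{(j)}_c\ge z^{(j)}_c\ge4^{i-1}$. Therefore
\[
\sum_{j=0}^RH_j\psi^{(j)}_c\le\sum_{j\le J}H_j+H_J\sum_{i\ge1}9^i16^{1-i}\le22\sum_{j\le J}H_j .
\]
As $22\cdot6100\gamma<1/2$, each bracket in \eqref{eq:sum} is non-negative.

If $A\not\subseteq B$, then $\Theta\ge|A\setminus B|/4$, and so $\dot y(A)\ge\alpha/8$. Otherwise $|B|\ge|A|+1$, and
\[
\dot y(A)\ge\alpha\Theta\ge\frac{\alpha K|A|}{(K+|A|)(K+|A|+1)}\ge\frac{\alpha}{6K}.\qedhere
\]
\end{proof}

It remains to deal with large true ballots and with the seats added in \eqref{eq:x}.

\begin{proof}[Proof of strategyproofness in Theorem~\ref{thm:rule}]
Differentiating \eqref{eq:x} gives
\[
\dot x(A)=\frac{m-k}{m-y(C)}\bigl(\dot y(A)-\varphi\,\dot y(C)\bigr),
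\qquad\text{where }\varphi=\frac{|A|-y(A)}{m-y(C)}\in[0,1].
\]
So it suffices to show that $\dot y(A)\ge\varphi\,\dot y(C)$.

By \eqref{eq:direct} and Lemma~\ref{lem:ind}, every ballot $F$ satisfies $\partial_Fy\ge0$ and
\begin{equation}\label{eq:total}
\partial_Fy(C)\le3\Lambda|F| .
\end{equation}
Indeed, the empty ballot has no effect, and for any other ballot the left-hand side is at most $\alpha|F|+\Lambda|F|+3000\gamma\Lambda(1+|F|)$. The same two results show that a long ballot acts only through the first term of \eqref{eq:y}.

Suppose that $|A|\le K$. Then $\varphi\le K/(k-K)\le2/K^3$, and $\dot y(C)\le\partial_Ay(C)\le3\Lambda K$. By \eqref{eq:par} and Lemma~\ref{lem:margin},
\[
\varphi\,\dot y(C)\le\frac{6\Lambda}{K^2}\le\frac{\alpha}{8K}\le\dot y(A).
\]

Suppose that $|A|>K$. Then $A$ is long, so $\dot y(C\setminus A)\le0$. It follows that $\dot y(A)-\varphi\,\dot y(C)\ge(1-\varphi)\dot y(A)$, and we only need $\dot y(A)\ge0$. If $B$ is long, then $\dot y(A)=\alpha\Theta\ge0$. If $B$ is not long, then \eqref{eq:total} and \eqref{eq:par} give $\dot y(A)\ge\alpha K/2-3\Lambda K_0\ge0$.
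\end{proof}

\section{Limits of Strategyproof Representation}\label{sec:limit}

In this section $n$ is a multiple of $k$. We begin with two standard reductions.

First, we may assume that $n=k$. Indeed, split the voters into $k$ equal blocks and let each block vote as one. By Lemma~\ref{lem:group}, the resulting rule for $k$ voters is strategyproof.

Second, we may assume that the rule is \emph{symmetric}, that is, invariant under renaming voters and candidates. To achieve this, apply the rule after a uniformly random renaming. This preserves strategyproofness, as well as every guarantee considered below.

A short argument shows that randomization does not rescue exact \jr.

\begin{proposition}\label{prop:exact}
Let $k\ge3$ and $m\ge k+1$, and let $n$ be a multiple of $k$. No strategyproof rule always returns a lottery over committees that provide \jr.
\end{proposition}
\begin{proof}
With $n=k$, \jr{} requires that each voter be represented. Let $k-3$ voters submit distinct singletons outside $\{a,b,c,d\}$. This leaves three voters and three seats.

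On the ballots $(\{a\},\{b,c\},\{d\})$ we have $x_a=1$ and $x_b=1/2$. So on $(\{a,b\},\{b,c\},\{d\})$ strategyproofness gives $x_a+x_b\ge3/2$, and symmetry gives $x_b+x_c\ge3/2$. As $x_d=1$, we have $x_a+x_b+x_c\le2$, and hence $x_b=1$.

Therefore on $(\{a,b\},\{b,c\},\{b,d\})$ the third voter gets both of her candidates with certainty. By symmetry, so do the other two. This requires four seats.
\end{proof}

The last profile is a star: all ballots share a centre, and each has its own petal. Our next theorem shows that stars cost a constant factor in seats at every order of magnitude of group size, and that these factors multiply.

\begin{theorem}\label{thm:limit}
Let $k$ be sufficiently large, let $n$ be a multiple of $k$, and let $m\ge k^2$. For every strategyproof rule and every $g\in\{\frac1k,\frac2k,\dots,1\}$, there is a two-party profile with share $g$ in which the candidate $c$ is elected with probability at most $g\,k^{0.999}$.
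\end{theorem}

We need some notation for the proof. A \emph{configuration} is a profile on at most $k/2$ voters and at most $k^2/4$ candidates. We write $Q\oplus Q'$ for the union of two configurations on disjoint sets of voters and candidates.

The \emph{party} $\Pi(r,L)$ consists of $r$ voters who approve the same $L$ candidates. The \emph{star} $\Sigma_t(r,L)$ has $t$ groups of $r$ voters and disjoint sets $U,P_1,\dots,P_t$ of $L$ candidates each. Group $i$ approves $U\cup P_i$.

Let $T=2^{12}$. Call a pair $(r,L)$ \emph{admissible} if $r\le k/2$ is a power of two and $L\le r^2$ is a (possibly empty) product of factors from $\{2^i+1:1\le i\le12\}$. The number $\Gamma$ of admissible pairs is $O(\log^{13}k)$. Let $D=2T(T+1)\Gamma$. An admissible pair is \emph{small} if $r\le k/D$. Its \emph{pieces} are $\Pi(r,L),\Sigma_1(r,L),\dots,\Sigma_T(r,L)$.

A rule may treat a configuration differently depending on how the other voters vote. We suppress this dependence with a random background.

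\begin{lemma}\label{lem:iso}
Fix a symmetric rule with $n=k$ and $m\ge k^2$. There is a random profile $Z$ with the following property. For a configuration $Q$, let $x^Q$ be the expected value of $x$ when $Q$ and $Z$ are placed on disjoint voters and candidates, and all remaining voters approve a single further candidate. If $P$ is a piece of a small pair $(r,L)$ and $Q\oplus P$ is a configuration, then every set $Y$ of candidates of $Q$ satisfies
\[
|x^{Q\oplus P}(Y)-x^Q(Y)|\le\frac{Dr}{k}\min\{k,|Y|\}.
\]
\end{lemma}
\begin{proof}
For each piece of each small pair $(r,L)$, independently draw a uniform number from $\{0,\dots,\lceil k/(Dr)\rceil-1\}$, and put that many disjoint copies of the piece into $Z$.

A piece has at most $Tr$ voters, so $Z$ has at most $\Gamma(T+1)Tk/D=k/2$ voters. A piece has at most $2L/r\le k$ candidates per voter, so $Z$ has at most $k^2/2$ candidates. Thus there is room for $Q$ and the further candidate.

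Adding $P$ to $Z$ shifts one uniform variable by one. Up to renaming, the laws of $Z$ and $P\oplus Z$ are therefore at total variation distance at most $Dr/k$. The claim follows, since $0\le x(Y)\le\min\{k,|Y|\}$.
\end{proof}

Fix a symmetric strategyproof rule. The vectors $x^Q$ inherit symmetry and Lemma~\ref{lem:group}. Let $f(r,L)$ be the sum of the entries of $x^{\Pi(r,L)}$ over the $L$ candidates of the party.

\begin{lemma}\label{lem:star}
Let $(r,L)$ be small and let $\eta=T(T+1)\frac{Dr}k\min\{k,L\}$. Then
\[
12.5\,f(r,L)\le\sum_{i=1}^{12}\frac{f\bigl(2^ir,(2^i+1)L\bigr)}{2^i}+\frac{f(Tr,L)}{T}+3T\eta .
\]
\end{lemma}
\begin{proof}
Write $f=f(r,L)$, $\Pi=\Pi(r,L)$ and $\Sigma_t=\Sigma_t(r,L)$. By Lemma~\ref{lem:iso}, adding at most $T$ pieces of $(r,L)$ changes the expected number of winners in a set of at most $(T+1)L$ candidates by at most $\eta$. Let
\[
X_t=x^{\Sigma_t}(U),\qquad V_t=x^{\Sigma_t}(U\cup P_1\cup\dots\cup P_t).
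\]
We apply Lemma~\ref{lem:group} four times.

In $\Sigma_1$ the only group could submit $P_1$, so $X_1=V_1/2\ge f/2$.

In $\Sigma_T$ all voters could switch to $U$, so $X_T\le f(Tr,L)$.

Let $2\le t\le T$. By symmetry, each group in $\Sigma_t$ expects $X_t+(V_t-X_t)/t$ approved winners. By dropping $U$, it would produce $\Sigma_{t-1}\oplus\Pi$ and expect at least $X_{t-1}+f-2\eta$. Hence
\begin{equation}\label{eq:drop}
(t-1)X_t-tX_{t-1}\ge tf-V_t-2T\eta .
\end{equation}

Let $2^{i-1}<t\le2^i$, and join $\Sigma_t$ with $2^i-t$ copies of $\Pi$. The result has $2^ir$ voters and $(2^i+1)L$ candidates, of whom at least $V_t+(2^i-t)f-T\eta$ are elected in expectation. All its voters could switch to approving all its candidates. Hence
\begin{equation}\label{eq:merge}
V_t-tf\le S_i+T\eta,\qquad\text{where } S_i=f\bigl(2^ir,(2^i+1)L\bigr)-2^if .
\end{equation}

Combining \eqref{eq:drop} and \eqref{eq:merge}, we get
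\[
\frac{X_t}t-\frac{X_{t-1}}{t-1}\ge-\frac{S_i+3T\eta}{t(t-1)} .
\]
The numbers $1/(t(t-1))$ with $2^{i-1}<t\le2^i$ add up to $2^{-i}$. Summing over $t$ therefore gives $X_T/T-X_1\ge-\sum_{i=1}^{12}2^{-i}S_i-3T\eta$. We conclude by inserting the bounds on $X_1$ and $X_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\theta=1/900$ and $E=600\,T^2(T+1)D$, and define
\[
\beta(r,L)=r^{3/4+\theta}L^{1/4}k^{-\theta}.
\]
We show by downward induction on $r$ that $f(r,L)\le E\beta(r,L)$ for all admissible pairs.

If $r>k/D$, then
\[
f(r,L)\le\min\{k,L\}\le k^{3/4}L^{1/4}=(k/r)^{3/4+\theta}\beta(r,L)\le D\beta(r,L).
\]

Now let $(r,L)$ be small, and write $\beta=\beta(r,L)$. All pairs on the right-hand side of Lemma~\ref{lem:star} are admissible and have a larger first entry. We have
\[
\frac{\beta\bigl(2^ir,(2^i+1)L\bigr)}{2^i}=2^{i\theta}(1+2^{-i})^{1/4}\beta\le2^{12\theta}\Bigl(1+\frac{2^{-i}}4\Bigr)\beta,
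\qquad
\frac{\beta(Tr,L)}T=\frac{2^{12\theta}}8\beta .
\]
These thirteen terms add up to at most $2^{1/75}\cdot12.375\,\beta<12.495\,\beta$. Also, $\min\{k,L\}\le k^{3/4}L^{1/4}$ gives
\[
\eta\le T(T+1)D\,(r/k)^{1/4-\theta}\beta\le T(T+1)D\beta ,
\]
so $3T\eta\le0.005\,E\beta$. Lemma~\ref{lem:star} now yields $12.5f(r,L)\le12.5E\beta$, which completes the induction.

The theorem is trivial for $g>1/4$ and large $k$. Otherwise, let $r$ be the power of two with $gk\le r<2gk$. Then $(r,1)$ is admissible. Since $E=O(\log^{13}k)$, for large $k$ we get
\[
f(r,1)\le Erk^{-\theta}\le2E\,g\,k^{1-\theta}\le g\,k^{0.999}.
\]
So there is a profile in which $r$ voters submit $\{c\}$ and $x_c\le g\,k^{0.999}$. Keep $gk$ of these ballots, and change all other ballots to $C\setminus\{c\}$. By Lemma~\ref{lem:group}, $x(C\setminus\{c\})=k-x_c$ does not decrease. This gives the required two-party profile.
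\end{proof}

\section{Related Work}\label{sec:related}

The closest result is that of \citet{Pet}. For $k\ge3$, $k$ dividing $n$ and $m\ge k+1$, no deterministic rule is strategyproof, weakly efficient, and seats every one-candidate party of $n/k$ voters in party-list profiles. His theorem uses a weaker notion of strategyproofness than ours: only dropping candidates counts as a manipulation, and outcomes are compared by inclusion. Our negative results thus do not imply his. In exchange, they cover lotteries and need no efficiency axiom, and Theorem~\ref{thm:limit} survives a polynomial increase of the quota. Merging voters into blocks and passing to the ballot $C\setminus\{c\}$ both appear in his proof. Related impossibilities hold for irresolute rules \citep{Klu} and for elections in which a party can take several seats \citep{Del}.

For lotteries, \citet{Dud} proves an impossibility involving strategyproofness, a Pareto condition and a representativeness axiom that is incomparable with \jr. \citet{BoBW} study fairness in expectation for committee lotteries. When a single budget is divided among candidates, Random Dictatorship is already strategyproof and gives every group its share \citep{BMS}, and the difficulty lies in adding efficiency \citep{BBPS}. Committees differ because no candidate can be elected with probability above one. This cap is what makes free riding profitable. We are not aware of an earlier strategyproof committee rule whose threshold of representation tends to zero.

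Our rule uses the rounding scheme of \citet{Sri}. The general idea of mixing a slightly manipulable mechanism with a strictly truthful one appears in the work of \citet{NST}. We apply it across a ladder of scales, after the exclusion of each candidate's supporters has made the gains from manipulation small enough.

\section{Conclusions}\label{sec:concl}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Probability promised & Share needed for\\
Rule & to a $1/k$ share & probability $1/2$\\
\midrule
\av & $0$ & at least $1/2$\\
Random Dictatorship & $1/k$ & $1/2$\\
Rule of Theorem~\ref{thm:rule} & at least $k^{\kappa-1}$ & at most $k^{-\kappa}$\\
Any strategyproof rule & at most $k^{-0.001}$ & $\Omega(k^{-0.999})$\\
\bottomrule
\end{tabular}
\caption{Worst-case guarantees for a group that agrees on a candidate. Here $k$ is large and divides $n$, $m\ge k^2$, and $\kappa=10^{-8}$.}
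\label{tab:sum}
\end{table}

We have shown that a strategyproof rule can use a large committee to protect small minorities almost surely, and that it must nevertheless miss the quota of \jr{} by a polynomial factor. Table~\ref{tab:sum} summarizes the bounds.

Several questions remain open. The first is the correct exponent: we have not optimized our constants, and we doubt that doing so would close the gap. The second is whether a strategyproof lottery can guarantee a seat to a fixed minority with probability exactly one, for every number of voters. Our construction cannot do so, because it relies on every candidate being open at some scale. Third, we do not know whether Corollary~\ref{cor:all} can be extended to all profiles. Finally, our rule spreads most of its seats almost evenly over the candidates, and it would be useful to know how much efficiency is compatible with Theorem~\ref{thm:rule}.

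\end{document}
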